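# On the Dead Neurons of Self-Organizing Maps with a Shrinking Neighborhood

Claude

*Autonomous unpublished manuscript*

**We determine which neurons of Kohonen's self-organizing map can end up dead. The map is trained by repeated random presentation of a sufficiently large finite sample from any density of bounded support, in any dimension. The gains are monotone and satisfy the Robbins–Monro conditions, the neighborhood function narrows to the winner in the manner of a gaussian of vanishing width, and the initial weights are arbitrary but independent of the sample. We prove that the weights converge almost surely to a local minimum of the sample distortion. The speed of narrowing defines a distance on the lattice, called the reach, and every dead neuron within reach of the live ones has at least two nearest live neurons. Conversely, every pattern obeying this rule occurs for some density and some initial weights. With sufficient reach, therefore, more than half of a chain stays alive, the sharp asymptotic fraction for a square grid is 2/9, and no neuron dies on a lattice without equal distances.**

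## 1 Introduction

A self-organizing map (SOM) is usually trained with a neighborhood that narrows as learning proceeds (Kohonen 1990). Yin and Allinson (1995) studied this process in any dimension by expanding each weight into its initial value and a weighted sum of the inputs. They concluded that the initial contribution vanishes and that each weight tends to the centroid of a final input subset. Their argument takes two things for granted: that the input subsets settle, and that no neuron is dead. The second is a serious matter, because a quantizer that has lost most of its neurons can still be a local minimum of the distortion.

The rigorous theory of maps with neighbors is mainly one-dimensional (see Cottrell *et al.* 1998). In higher dimensions it deals mostly with the algorithm without neighbors, either for a density (Pagès 1998; Dasgupta *et al.* 2022) or for finite data (Bottou and Bengio 1995; Tang and Monteleoni 2017). It therefore does not say what the neighborhood contributes to the final quantizer. Dead neurons have instead been treated by modifying the algorithm, as in leaky learning (Rumelhart and Zipser 1985) and the conscience mechanism (DeSieno 1988). They remain a concern under the name of codebook collapse (Lu *et al.* 2026). Experiments suggest that Kohonen's neighborhood helps quantization (de Bodt *et al.* 2004; Irie *et al.* 2023), but we know of no theorem stating how many neurons it keeps in use.

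Here both assumptions are resolved for large finite training sets. The first is true: the input subsets become constant after finitely many steps. The second can fail, and we find exactly how. A dead neuron is drawn toward the cells of the live neurons nearest to it on the lattice. If there is only one such cell, the neuron arrives at its centroid and splits it, much as a codeword is split in the design method of Linde *et al.* (1980). If there are several, it may come to rest in a gap between them. We show that, within the reach of the neighborhood, such ties are the only way to remain dead. Counting the live neurons then becomes a problem in the geometry of the lattice, in which neither the input density nor its dimension appears.

## 2 The Algorithm and the Reach of Its Neighborhood

The lattice $\mathbf Y$ is a set of $K\ge2$ points of $\mathbf R^M$, with Euclidean distance $\rho$. The training points are $\mathbf x_1,\dots,\mathbf x_m\in\mathbf R^N$. At time $n$ the input is $\mathbf x(n)=\mathbf x_{i(n)}$, where the indices $i(n)$ are independent and uniform on $\{1,\dots,m\}$. The winner is

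$$\nu(n)=\arg\min_{c\in\mathbf Y}\|\mathbf x(n)-\mathbf w_c(n)\| \tag{2.1}$$

with ties broken by a fixed order on $\mathbf Y$. The update is

$$\mathbf w_c(n+1)=\mathbf w_c(n)+g_c(n)[\mathbf x(n)-\mathbf w_c(n)],\qquad g_c(n)=\alpha(n)\,h_n\big(\rho(c,\nu(n))\big) \tag{2.2}$$

Two conditions on the deterministic sequences $\alpha$ and $h$ are assumed throughout. The gains satisfy the conditions of Yin and Allinson (1995),

$$0<\alpha(n+1)\le\alpha(n)<1,\qquad \sum\alpha(n)=\infty,\qquad \sum\alpha^2(n)<\infty \tag{2.3}$$

The neighborhood function satisfies, for some $\varepsilon_n\to0$ and all lattice distances $r<r'$,

$$h_n(0)=1,\qquad 0\le h_n\le1,\qquad h_n(r')\le\varepsilon_n h_n(r) \tag{2.4}$$

Condition 2.4 holds for $h_n(r)=\exp(-r^2/2\sigma_n^2)$ whenever $\sigma_n\to0$, however slowly. It also holds for a stepped neighborhood that eventually contains only the winner. The *reach* is the largest lattice distance $R$ for which

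$$\sum_n\alpha(n)h_n(R)=\infty \tag{2.5}$$

By 2.4 the series also diverges at all smaller distances. The stepped neighborhood has $R=0$. For the gaussian with $2\sigma_n^2=s/\ln(n+2)$ and $\alpha(n)=(n+2)^{-\gamma}$, $1/2<\gamma<1$, the reach is the largest lattice distance not exceeding $\sqrt{s(1-\gamma)}$.

A neuron is *live* if it wins infinitely often, and *dead* otherwise. For a nonempty set $A\subset\mathbf Y$, let $r_c$ be the distance from $c$ to $A$, and let $T_c$ be the set of members of $A$ at that distance.

**Definition 2.1.** A nonempty set $A\subset\mathbf Y$ is *$R$-admissible* if $|T_c|\ge2$ for every $c\notin A$ with $r_c\le R$.

An *assignment* is a map $\pi:\{1,\dots,m\}\to\mathbf Y$. Its nonempty fibers are its *cells*, which form a partition, and $c$ is the *owner* of the cell $\pi^{-1}(c)$. We write $\pi_n$ for the assignment given by the winner rule at time $n$, and $\bar{\mathbf x}_S$ for the centroid of the points indexed by $S$. The distortion is

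$$D(\mathbf w)=\min_\pi D_\pi(\mathbf w),\qquad D_\pi(\mathbf w)=\frac1{2m}\sum_{i=1}^m\|\mathbf x_i-\mathbf w_{\pi(i)}\|^2 \tag{2.6}$$

Finally, we use the expansion of Yin and Allinson, collected by training point:

$$\mathbf w_c(n)=b_c(n)\mathbf w_c(0)+\sum_{i=1}^m a_{ci}(n)\mathbf x_i \tag{2.7}$$

where

$$b_c(n)=\prod_{j<n}[1-g_c(j)],\qquad a_{ci}(n)=\sum_{j<n,\ i(j)=i}g_c(j)\prod_{j<l<n}[1-g_c(l)]$$

These coefficients are nonnegative and sum to one, and $b_c(n)>0$. In particular, the weights are bounded.

## 3 The Initial States under a Fixed Assignment

Fix an assignment $\pi$ with image $A$, and a time $n_1$. The *frozen process* is obtained by using $\nu(n)=\pi(i(n))$ in 2.2 for all $n\ge n_1$. Put

$$X_c=\pi^{-1}(T_c),\qquad P_c=|X_c|/m,\qquad \mathbf z_c=\bar{\mathbf x}_{X_c} \tag{3.1}$$

For $c\in A$, the set $X_c$ is the cell of $c$. For other neurons it is the union of the cells of the nearest members of $A$. Let $\Delta$ bound the diameter of the set formed by the training points and the weights at time $n_1$.

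**Lemma 3.1.** *The frozen process has the following properties.*

*(a) If $r_c\le R$, then $b_c(n)\to0$ and $\mathbf w_c(n)\to\mathbf z_c$ almost surely (a.s.). Moreover,*

$$\sup_{n\ge n_1}\|\mathbf w_c(n)-\mathbf z_c\|\le\|\mathbf w_c(n_1)-\mathbf z_c\|+\frac{\Delta}{P_c}\sup_{n\ge n_1}\varepsilon_n+\zeta_c \tag{3.2}$$

*where $E\zeta_c^2\le64\Delta^2\sum_{n\ge n_1}\alpha^2(n)$.*

*(b) If $r_c>R$, all coefficients in 2.7 converge and $\lim b_c(n)>0$. The distance traveled by $\mathbf w_c$ after time $n_1$ is at most $\Delta\sum_{n\ge n_1}\alpha(n)\max_{r>R}h_n(r)<\infty$.*

*Proof.* In case (b), $\sum g_c(n)$ is finite by the definition of $R$, and all the assertions follow.

In case (a), put $\gamma_n=\alpha(n)h_n(r_c)$, and let $\chi_n$ be the indicator of $i(n)\in X_c$. By 2.4, $g_c(n)=\gamma_n(\chi_n+e_n)$ with $0\le e_n\le\varepsilon_n$. Hence

$$\mathbf w_c(n+1)-\mathbf z_c=(1-P_c\gamma_n)[\mathbf w_c(n)-\mathbf z_c]+\gamma_ne_n[\mathbf x(n)-\mathbf w_c(n)]+\gamma_n\xi_n$$

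where $\xi_n=\chi_n[\mathbf x(n)-\mathbf w_c(n)]-P_c[\mathbf z_c-\mathbf w_c(n)]$ is a martingale difference of norm at most $2\Delta$.

The products $q_j=\prod_{j<l<n}(1-P_c\gamma_l)$ are nondecreasing in $j$, lie in $[0,1]$, and satisfy $\sum_j\gamma_jq_j\le1/P_c$. Iterating the recursion and summing the noise terms by parts gives

$$\|\mathbf w_c(n)-\mathbf z_c\|\le\|\mathbf w_c(n_1)-\mathbf z_c\|\prod_{n_1\le l<n}(1-P_c\gamma_l)+\frac\Delta{P_c}\sup_{l\ge n_1}\varepsilon_l+2\sup_{j\ge n_1}\Big\|\sum_{l=n_1}^j\gamma_l\xi_l\Big\|$$

Doob's inequality now yields 3.2. The series $\sum\gamma_l\xi_l$ converges a.s. and $\sum\gamma_l=\infty$. Applying the same bound from later and later starting times therefore proves that $\mathbf w_c(n)\to\mathbf z_c$. Similarly, $\sum\gamma_n(\chi_n-P_c)$ converges a.s., so $\sum g_c(n)=\infty$ and $b_c(n)\to0$. □

## 4 The Final Feature Space of the SOM

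Call a training set *generic* if different nonempty index sets have different centroids, and different partitions have different within-cell sums of squares. Lebesgue-almost every training set is generic. For the second requirement, note that the sum of squares is a polynomial in which $\mathbf x_i\cdot\mathbf x_j$, $i\ne j$, appears exactly when $i$ and $j$ share a cell.

Call a partition *centroidal* if every training point is at least as close to the centroid of its own cell as to any other centroid. The following theorem, proved in the Appendix, shows that final input subsets exist.

**Theorem 4.1.** *Assume 2.3 and 2.4. For a generic training set and any initial weights, the partition formed by the cells of $\pi_n$ is a.s. eventually constant and centroidal. Each of its cells with at least two points eventually keeps the same owner.*

A cell with one point cannot be split. Such cells do not occur in large samples.

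**Lemma 4.1.** *Let $\mathbf x_1,\mathbf x_2,\dots$ be independent draws from a law $\mu$ with a density and bounded support. Almost surely, for all large $m$, no centroidal partition of the first $m$ points into at most $K$ cells has a one-point cell.*

*Proof.* Almost surely all these training sets are generic and lie in the support of $\mu$, and their empirical laws converge weakly to $\mu$. Suppose that partitions with a one-point cell $\{\mathbf u_m\}$ exist for infinitely many $m$. Pass to a subsequence along which the number of cells is constant and all centroids converge. Let $\mathbf u_m\to\mathbf y$.

For large $m$, the training points in a small fixed open ball about $\mathbf y$ belong to cells whose centroids tend to $\mathbf y$. This ball has positive $\mu$-measure. Along a further subsequence, one of these cells, $S_m$, therefore has at least $\eta m$ points for some $\eta>0$. Its centroid $\mathbf v_m$ differs from $\mathbf u_m$, and $\ell_m=\|\mathbf v_m-\mathbf u_m\|\to0$. We may assume that $\mathbf e_m=(\mathbf v_m-\mathbf u_m)/\ell_m$ tends to a unit vector $\mathbf e$.

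The numbers $(\mathbf x_i-\mathbf v_m)\cdot\mathbf e_m$, $i\in S_m$, have mean zero. They are at least $-\ell_m/2$ because the partition is centroidal. Their mean absolute value is thus at most $\ell_m$, so at least half of them lie in $[-2\ell_m,2\ell_m]$. By weak convergence, every closed slab of positive width about the hyperplane $(\mathbf x-\mathbf y)\cdot\mathbf e=0$ has $\mu$-measure at least $\eta/2$. This is impossible for a law with a density. □

**Theorem 4.2.** *Assume 2.3 and 2.4, fix any initial weights, and train on the first $m$ of a sequence of independent draws from a density of bounded support in $\mathbf R^N$. For almost every such sequence and all sufficiently large $m$, the following hold a.s.*

*(a) The assignment $\pi_n$ is eventually constant. Its image $A$ is the set of live neurons.*

*(b) All weights converge. If $r_c\le R$, then $b_c(n)\to0$ and the limit of $\mathbf w_c(n)$ is the centroid $\mathbf z_c$ of 3.1. If $r_c>R$, the coefficient of the initial weight has a positive limit.*

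*(c) The set $A$ is $R$-admissible.*

*(d) The limit is a local minimum of $D$.*

*Proof.* Theorem 4.1 and Lemma 4.1 give (a), and show that every final cell has at least two points. The process thus eventually coincides with one of countably many frozen processes, so Lemma 3.1 gives (b).

For (c) and (d) we use 2.7. Its coefficients depend on the training points through the winners, but (a) allows us to remove this dependence. Fix a sequence $(i(n))$ in which every index recurs infinitely often. A *history* consists of a time $n_1$, a list of winners before $n_1$, and an assignment $\pi$ without one-point cells that is used from $n_1$ on. There are countably many histories. Each determines all the coefficients in 2.7 without reference to the positions $\mathbf x_1,\dots,\mathbf x_m$.

By Fubini's theorem it suffices to prove the following for each history: the training sets for which the process follows that history, satisfies (b), and violates (c) or (d) form a Lebesgue null set. We use the fact that

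$$\Big(\mathbf v+\sum_l\beta_l\mathbf x_l\Big)\cdot\Big(\mathbf v'+\sum_l\beta'_l\mathbf x_l\Big),\qquad (\mathbf v,\beta)\ne0,\quad\beta'\ne0 \tag{4.1}$$

is a nonzero polynomial in the training points, and so vanishes only on a null set.

Suppose that $c\notin A$, $r_c\le R$, and $T_c=\{a\}$. Let $S$ be the cell of $a$. By 2.7,

$$\mathbf d(n):=\mathbf w_c(n)-\mathbf w_a(n)=\mathbf v(n)+\sum_l\beta_l(n)\mathbf x_l$$

where $\mathbf v(n)$ and $\beta(n)$ do not depend on the training points, and $\sum_l\beta_l(n)=b_a(n)-b_c(n)$. If this sum is zero at a late time when $a$ wins, it is nonzero one step later, because then $g_c(n)<g_a(n)$. Hence the norm $t(n)$ of $(\mathbf v(n),\beta(n))$ is positive infinitely often.

Choose a subsequence along which $(\mathbf v(n),\beta(n))/t(n)$ tends to some $(\mathbf v,\beta)\ne0$. This choice does not involve the training points. Along the subsequence,

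$$\mathbf d(n)/t(n)\to\mathbf u:=\mathbf v+\sum_l\beta_l\mathbf x_l$$

For $i\in S$ and all large $n$, the neuron $a$ owns $\mathbf x_i$, so

$$0\le\|\mathbf x_i-\mathbf w_c(n)\|^2-\|\mathbf x_i-\mathbf w_a(n)\|^2=[\mathbf w_c(n)+\mathbf w_a(n)-2\mathbf x_i]\cdot\mathbf d(n)$$

By (b), both weights tend to $\bar{\mathbf x}_S$. Dividing by $t(n)$ and passing to the limit gives $(\bar{\mathbf x}_S-\mathbf x_i)\cdot\mathbf u\ge0$. These numbers sum to zero over $S$, so they all vanish. For two distinct indices $i,j\in S$ we obtain $\mathbf u\cdot(\mathbf x_i-\mathbf x_j)=0$, an equation of the type 4.1. This proves (c).

Now let $A$ be admissible. Let $i$ belong to a cell $S$, and let $c\ne\pi(i)$. By (b), the limit $\mathbf w_c^*$ is an affine function of the training points. Its coefficients are determined by the history, are nonnegative, and have sum at most one.

These coefficients differ from those of $\bar{\mathbf x}_S$. Indeed, if $r_c>R$, their sum is less than one. If $r_c\le R$, then $X_c$ is another cell or a union of at least two cells. Therefore

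$$\|\mathbf x_i-\mathbf w_c^*\|^2-\|\mathbf x_i-\bar{\mathbf x}_S\|^2=(\bar{\mathbf x}_S-\mathbf w_c^*)\cdot(2\mathbf x_i-\bar{\mathbf x}_S-\mathbf w_c^*)$$

is of the type 4.1, since the coefficient of $\mathbf x_i$ in the second factor is at least $1-1/|S|>0$. Outside a null set, every training point thus has a unique nearest weight in the limit. Then $D=D_\pi$ near the limit, and the limit minimizes $D_\pi$. This proves (d). □

Because the weights are bounded, the convergence also holds in mean square. By Fubini's theorem, the result extends to initial weights that depend on the sample, provided they have a conditional density given the sample.

The next theorem shows that admissibility is the only restriction on the live set.

**Theorem 4.3.** *Fix the lattice, any input dimension $N\ge1$, and sequences satisfying 2.3 and 2.4. Let $A$ be $R$-admissible. There are a density of bounded support, initial weights, and $p>0$ such that, for almost every sequence of draws and all large $m$, the live set equals $A$ with probability at least $p$.*

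*Proof.* Choose points $\mathbf y_a\in\mathbf R^N$, $a\in A$, such that different nonempty subsets have different averages. For $c\notin A$ with $r_c\le R$, let $\mathbf y_c$ be the average of the $\mathbf y_a$ over $T_c$. For the remaining $c$, let $\mathbf y_c$ be any point different from all the $\mathbf y_a$. By admissibility there is $\delta>0$ with

$$\|\mathbf y_c-\mathbf y_a\|\ge20\delta\qquad(a\in A,\ c\ne a)$$

Take the uniform density on the union of the balls $B_a$ of radius $\delta$ about the $\mathbf y_a$, and let $\pi$ assign the points in $B_a$ to $a$. For large $m$, each ball contains at least $m/(2K)$ points, and $\|\mathbf z_c-\mathbf y_c\|\le2\delta$ whenever $r_c\le R$. The winner rule agrees with $\pi$ as long as $\|\mathbf w_c-\mathbf y_c\|\le6\delta$ for all $c$.

By Lemma 3.1 there is an $n_1$, independent of $m$, with the following property. If $\|\mathbf w_c(n_1)-\mathbf y_c\|\le\delta$ for all $c$, then with probability at least $1/2$ the frozen process keeps every weight within $6\delta$ of its $\mathbf y_c$ forever. On that event it is the true process, and the live set is $A$.

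It remains to reach such a state at time $n_1$. Fix $a\in A$ and set

$$\mathbf w_c(0)=\mathbf y_a+\frac{\mathbf y_c-\mathbf y_a}{\hat b_c},\qquad \hat b_c=\prod_{n<n_1}\big[1-\alpha(n)h_n(\rho(c,a))\big]$$

With probability at least $(2K)^{-n_1}$ the first $n_1$ inputs lie in $B_a$. In that case $a$ wins them all, by induction. Indeed, by 2.7, $\mathbf w_c(n)$ is within $\delta$ of $\mathbf y_a+[b_c(n)/\hat b_c](\mathbf y_c-\mathbf y_a)$, and $b_c(n)\ge\hat b_c$ as long as $a$ has been the only winner. At time $n_1$ this ratio equals one, as required. □

## 5 The Number of Live Neurons

By Theorems 4.2 and 4.3, the number of neurons guaranteed to stay alive is exactly the least size of an $R$-admissible set. Denote it by $\Lambda(\mathbf Y,R)$. The regular lattices below have unit spacing.

**Theorem 5.1.**

*(a) For every lattice, $\Lambda(\mathbf Y,0)=1$.*

*(b) Suppose that no neuron is equidistant from two others, and that the graph joining neurons at distance at most $R$ is connected. Then $\Lambda=K$.*

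*(c) For a chain with $R\ge1$, $\Lambda=\lfloor K/2\rfloor+1$.*

*(d) For an $L\times L$ grid with $R=1$, $\lfloor L/2\rfloor+1\le\Lambda\le L$.*

*(e) For an $L\times L$ grid with $R\ge\sqrt2$,*

$$\Lambda\ge\tfrac29(L-1)^2 \tag{5.1}$$

*If $L\equiv1\pmod 3$, then $\Lambda\le\frac29(L-1)^2+\frac83(L-1)$ for every $R$.*

*(f) For a rectangular grid in $\mathbf Z^M$, put $Q=\lfloor4\sqrt M\rfloor+1$. If $R\ge Q^M+1$, every neuron is within distance $2Q^M$ of every admissible set. Hence $\Lambda\ge(4Q^M+1)^{-M}K$.*

When $R=1$, the admissible sets of a grid are the *forts* of zero forcing theory (see Brimkov *et al.* 2019). The triangle that produces the constant in (e) is the extremal triangle in Ehrhart's (1955) extension of Minkowski's theorem. Neither theory is needed in the proof.

*Proof of (a)–(d).* If $R=0$, every nonempty set is admissible. In (b), a nonempty proper subset has an outside neuron within distance $R$, and that neuron has only one nearest member.

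In a chain, admissibility says that a missing neighbor of a member is followed by another member. Equivalently, $A$ contains both ends and omits no two consecutive neurons. This gives (c).

In (d), suppose that a column meets $A$ and an adjacent column does not. The neuron of the second column lying next to a member of the first needs another neighbor in $A$, and this can only lie in the following column. The occupied columns therefore obey the rule for a chain. For the upper bound, the main diagonal is admissible.

*Proof of (e).* Let $A$ be admissible. Reflect it repeatedly in the sides of the square $[0,L-1]^2$ to obtain $\tilde A\subset\mathbf Z^2$. Folding the plane onto the square does not increase distances, so a point of the square has the same distance from $\tilde A$ as from $A$. We claim that

$$\text{if } a\in\tilde A,\ y\in\mathbf Z^2,\ 0<\|y-a\|\le\sqrt2,\ \text{ then }\ \|y-q\|\le\|y-a\|\ \text{ for some } q\in\tilde A\setminus\{a\} \tag{5.2}$$

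Otherwise $a$ is the unique nearest member of $\tilde A$ to $y$, and reflecting $y$ into the square contradicts admissibility.

We show that every Voronoi cell of $\tilde A$ has area at most $9/2$. Place its site at the origin and use coordinates $(u,v)$. Each other site $q$ confines the cell to the half-plane $(u,v)\cdot q\le\|q\|^2/2$.

By 5.2 with $y=(1,0)$, one of $(1,0)$, $(2,0)$, $(1,1)$, $(1,-1)$ is a site. Thus the cell lies in $u\le1$ unless one of $(1,\pm1)$ is a site. The same holds in the other three directions. Up to symmetry, there are four cases for the sites among $(\pm1,\pm1)$.

1. There are none. The cell lies in $[-1,1]^2$, of area 4.
2. There is only $(1,1)$. The cell lies in the triangle $u\ge-1$, $v\ge-1$, $u+v\le1$, of area $9/2$.
3. There are only $(1,1)$ and $(1,-1)$. The cell lies in the triangle $u\ge-1$, $u+|v|\le1$, of area 4.
4. Both $(1,1)$ and $(-1,-1)$ are sites.

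In the last case put $s=u+v$ and $t=u-v$, so that $|s|\le1$ on the cell. By 5.2 with $y=(1,-1)$, there is a site $(q_1,-q_2)\ne0$ with $q_1,q_2\in\{0,1,2\}$. It imposes

$$(q_1-q_2)s+(q_1+q_2)t\le q_1^2+q_2^2\le2(q_1+q_2)$$

Hence $t\le2-\lambda s$ for some $|\lambda|\le1$. In the same way, $t\ge-2-\lambda's$ for some $|\lambda'|\le1$. The area is therefore at most $\frac12\int_{-1}^1[4-(\lambda-\lambda')s]\,ds=4$.

The cells of the members of $A$ cover the square, which proves 5.1.

For the upper bound let $L=3j+1$, and divide the square into $j^2$ blocks of side 3. Cut each block along a diagonal, alternating the direction in a checkerboard pattern. Each resulting triangle has one interior lattice point. Let $A_0$ consist of these $2j^2$ points. The triangles are chambers of a reflection group and $A_0$ lies in a single orbit, so the triangles are the Voronoi cells of $A_0$ in the square.

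Form $A$ by adding the $8j$ boundary neurons whose coordinates are not both multiples of 3. Each omitted boundary neuron has two neighbors in $A$.

An omitted interior neuron lies in at least two triangles, so it has at least two nearest members of $A_0$. According as zero, one, or two of its coordinates are multiples of 3, its distance from $A_0$ is at most $1$, $\sqrt2$, or $\sqrt5$. Its distance from the added neurons is at least $1$, $\sqrt2$, or $3$, respectively. The tie therefore persists, and $A$ is admissible for every $R$.

*Proof of (f).* Suppose that a neuron $y$ is at distance $\ell\ge2Q^M$ from a nearest member $a$ of $A$, and let $e=(y-a)/\ell$. Dirichlet's approximation theorem gives an integer $1\le t\le Q^M$ and a point $z\in\mathbf Z^M$ with$$\|z-(a+te)\|\le\sqrt M/Q<1/4$$

Then $z\ne a$ and $\|z-a\|\le R$. Also $z\in\mathbf Y$, because $z$ is an integer point within $1/4$ of the box spanned by the grid.

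The Voronoi cell of $a$ is convex and contains both $y$ and the ball of radius $1/2$ about $a$. It therefore contains the ball of radius $(1-t/\ell)/2\ge1/4$ about $a+te$. Thus $z$ is an interior point of this cell, and $T_z=\{a\}$, contrary to admissibility. □

An arbitrarily small random displacement of the lattice sites, with a joint density, a.s. removes all equal distances. Irregular placements have been proposed for other purposes (Rougier and Detorakis 2020). Combining Theorem 5.1(b) with Theorem 4.2 gives the centroid conclusion of Yin and Allinson without their two assumptions.

**Corollary 5.1.** *In the setting of Theorem 4.2, let the lattice and the reach satisfy the conditions of Theorem 5.1(b). Then a.s. no neuron is dead, every $b_c(n)$ tends to zero, and every weight converges to the centroid of its own nonempty final input subset.*

## 6 Conclusions

For a large finite sample from a density of bounded support, and under conditions 2.3 and 2.4, the SOM converges in every input dimension. Its possible live sets are exactly the admissible ones, and the learning schedule affects this classification only through the reach.

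A neighborhood that is switched off after finitely many steps guarantees only one live neuron. For the gaussian schedule of Section 2 on an $L\times L$ grid, the guarantee is one neuron when $s(1-\gamma)<1$, of order $L$ when $1\le s(1-\gamma)<2$, and at least $2(L-1)^2/9$ when $s(1-\gamma)\ge2$. With sufficient reach, the remaining losses are due entirely to equal distances on the lattice.

We have not estimated the time needed to revive a neuron, and the results do not imply that the final map is ordered or globally optimal. The case of a fresh draw from the density at every step also remains open. There a neuron can hold an arbitrarily small share of the inputs, and the finite gaps used in the Appendix are not available.

## Appendix: Proof of Theorem 4.1

Constants may depend on the training set, the initial weights, and $K$. Let $\mathcal F_n$ be generated by $i(0),\dots,i(n-1)$. Put $d_\pi=\min_{\mathbf w}D_\pi(\mathbf w)$, which depends only on the partition, and let $V$ be the finite set of these values.

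If $S_c$ is the cell of $c$ and $p_c=|S_c|/m\in[1/m,1]$, then, summing over the owners,

$$D_\pi(\mathbf w)-d_\pi=\frac12\sum_cp_c\|\mathbf w_c-\bar{\mathbf x}_{S_c}\|^2 \tag{A.1}$$

It follows that

$$\frac2m(D_\pi-d_\pi)\le\|\nabla D_\pi\|^2\le2(D_\pi-d_\pi) \tag{A.2}$$

The increment $\mathbf w(n+1)-\mathbf w(n)$ has norm at most $C\alpha(n)$. By 2.4 its conditional mean is $-\alpha(n)[\nabla D_{\pi_n}(\mathbf w(n))+O(\varepsilon_n)]$. Write $D_n=D(\mathbf w(n))=D_{\pi_n}(\mathbf w(n))$. Expanding the quadratic $D_{\pi_n}$ and using A.2 gives

$$E\big[D_{\pi_n}(\mathbf w(n+1))\mid\mathcal F_n\big]-D_n\le-\alpha(n)\Big[\frac2m(D_n-d_{\pi_n})-\delta_n\Big] \tag{A.3}$$

for a deterministic sequence $\delta_n\to0$.

**Step 1: The distortion converges to a value in $V$.** Since $D_{n+1}\le D_{\pi_n}(\mathbf w(n+1))$, the increment $D_{n+1}-D_n$ is at most the right side of A.3 plus a martingale difference of size $O(\alpha(n))$. The corresponding martingale converges a.s. by 2.3.

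Let $I$ be a nondegenerate compact interval disjoint from $V$. When $D_n\in I$, we have $D_n-d_{\pi_n}\ge\operatorname{dist}(I,V)$. For large $n$ the right side of A.3 is then at most $-\alpha(n)\operatorname{dist}(I,V)/m$.

As $D_{n+1}-D_n\to0$, the sequence $D_n$ crosses $I$ upward only finitely often. As $\sum\alpha(n)=\infty$, it cannot stay in $I$ forever. The first fact forces the bounded sequence $D_n$ to converge, and the second puts its limit in $V$.

**Step 2: The partition becomes constant.** We must exclude indefinite motion along the boundary between two assignments. The argument follows the general pattern of nonconvergence proofs such as that of Pemantle (1990). For nonsmooth functions such avoidance is not automatic (Li and Hu 2026), and we use the structure in 2.6.

Fix $v\in V$, and call $\pi$ *low* if $d_\pi<v$. We show that, a.s. on the event $D_n\to v$, the assignment $\pi_n$ is low only finitely often. We may assume that low assignments exist. Let $\kappa$ be the least gap between elements of $V$, and choose $0<\theta\le\kappa/2$ with $C\sqrt{2\theta}\le\kappa/(4m)$. Define

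$$B=\min_{d_\pi<v}D_\pi,\qquad G=\min\Big\{v+\theta,\ \min_{d_\pi=v}D_\pi\Big\},\qquad Z_n=(G-B)(\mathbf w(n))$$

By A.2, $G$ has Lipschitz constant at most $\sqrt{2\theta}$. The sequence $Z_n$ is bounded, and $|Z_{n+1}-Z_n|\le C'\alpha(n)$.

Say that the process is *in the band* if $|D_n-v|<\theta$. In the band, $d_{\pi_n}\le v$. If $\pi_n$ is low, then $B=D\le G$ at $\mathbf w(n)$, so $Z_n\ge0$. Otherwise $G\le D\le B$ there, so $Z_n\le0$.

Suppose that the process is in the band and $\pi_n$ is low. Then $D_n-d_{\pi_n}\ge\kappa/2$, and the increment of $B$ is at most that of $D_{\pi_n}$. For all large $n$, A.3 gives

$$E[Z_{n+1}-Z_n\mid\mathcal F_n]\ge\alpha(n)\Big[\frac\kappa m-\delta_n-C\sqrt{2\theta}\Big]\ge\eta\,\alpha(n),\qquad\eta=\frac\kappa{2m} \tag{A.4}$$

At least one of the $m$ possible inputs therefore gives $Z_{n+1}\ge\eta\alpha(n)$. Condition on such an input. Let $\tau$ be the first time $j\ge n+1$ at which $Z_j\le0$ or the process is outside the band.

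For $n+1\le j<\tau$ the assignment is low, so A.4 applies at time $j$. Since $Z$ is bounded and $\sum\alpha(j)=\infty$, the time $\tau$ is a.s. finite.

Let $\lambda=\min\{1/C',\eta/C'^2\}$. Using $\alpha(j)\le\alpha(n)$ and $e^{-t}\le1-t+t^2$ for $|t|\le1$, we have, for $n+1\le j<\tau$,

$$E\Big[e^{-\lambda(Z_{j+1}-Z_j)/\alpha(n)}\,\Big|\,\mathcal F_j\Big]\le1-\lambda\eta\frac{\alpha(j)}{\alpha(n)}+\lambda^2C'^2\frac{\alpha^2(j)}{\alpha^2(n)}\le1$$

Thus $\exp[-\lambda Z_{j\wedge\tau}/\alpha(n)]$ is a supermartingale, and the probability that $Z_\tau\le0$ is at most $e^{-\lambda\eta}$. Consequently, whenever a low assignment is in use in the band at a late time, the conditional probability of a later exit from the band is at least

$$(1-e^{-\lambda\eta})/m>0 \tag{A.5}$$

Let $H$ be the event that the process stays in the band from a given time onward. By Lévy's zero–one law, $P(H\mid\mathcal F_n)\to1$ a.s. on $H$. By A.5, low assignments occur only finitely often on $H$.

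Taking countable unions, we conclude that a.s. $d_{\pi_n}=\lim_jD_j$ for all large $n$. Genericity then makes the partition eventually constant. By A.1, the distance from each centroid to the weight of its current owner tends to zero. The final partition is therefore centroidal.

**Step 3: The owners become constant.** First note that a neuron that wins an input still owns that point after the update. Its distance to the point is multiplied by $1-\alpha(n)$, and all other distances to the point are multiplied by factors at least as large.

Choose $C_1$ such that, in one step, a neuron that does not win changes its squared distance to any training point by at most $C_1\varepsilon_n\alpha(n)$.

Fix a partition $\mathcal P$ and a cell $S$ of it with at least two points. Choose a point $\mathbf x\ne\bar{\mathbf x}_S$ of this cell. Since deviations from the centroid sum to zero, the cell also has a point $\mathbf x'$ with

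$$(\mathbf x'-\bar{\mathbf x}_S)\cdot(\mathbf x-\bar{\mathbf x}_S)=-\kappa_1<0$$

Let $H_n\in\mathcal F_n$ be the event that the partition at time $n$ is $\mathcal P$, that the owner $a$ of $S$ satisfies $[\mathbf x'-\mathbf w_a(n)]\cdot[\mathbf x-\mathbf w_a(n)]\le-\kappa_1/2$, and that for some $c\ne a$

$$\|\mathbf x'-\mathbf w_c(n)\|^2-\|\mathbf x'-\mathbf w_a(n)\|^2\le2C_1\varepsilon_n\alpha(n) \tag{A.6}$$

On $H_n$, the input $\mathbf x$ increases $\|\mathbf x'-\mathbf w_a\|^2$ by at least $\kappa_1\alpha(n)$. The left side of A.6 then becomes at most $(3C_1\varepsilon_n-\kappa_1)\alpha(n)$, which is negative for large $n$. So $a$ loses $\mathbf x'$ and keeps $\mathbf x$, and the partition changes.

This input has probability $1/m$. By the conditional Borel–Cantelli lemma, $H_n$ a.s. occurs only finitely often on the event that the final partition is $\mathcal P$.

On that event, suppose that $S$ passes from $a$ to $c$ between late times $n$ and $n+1$. The winner at time $n$ is not $a$, which would have kept the presented point and hence all of $S$. Nor is it $c$, which would likewise have kept the cell it already owned. Both neurons thus move as nonwinners. Since $c$ owns $\mathbf x'$ at time $n+1$, inequality A.6 holds at time $n$.

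The other requirements of $H_n$ hold for large $n$ by Step 2. Every late change of owner therefore implies $H_n$, so there are only finitely many. □

## References

Bottou, L., and Bengio, Y. 1995. Convergence properties of the K-means algorithms. In *Advances in Neural Information Processing Systems 7*, pp. 585–592. MIT Press, Cambridge, MA.

Brimkov, B., Fast, C. C., and Hicks, I. V. 2019. Computational approaches for zero forcing and related problems. *Eur. J. Oper. Res.* **273**, 889–903.

Cottrell, M., Fort, J. C., and Pagès, G. 1998. Theoretical aspects of the SOM algorithm. *Neurocomputing* **21**, 119–138.

Dasgupta, S., Mahajan, G., and So, G. 2022. Convergence of online *k*-means. arXiv:2202.10640.

de Bodt, E., Cottrell, M., Letrémy, P., and Verleysen, M. 2004. On the use of self-organizing maps to accelerate vector quantization. *Neurocomputing* **56**, 187–203.

DeSieno, D. 1988. Adding a conscience to competitive learning. *Proc. IEEE Int. Conf. Neural Networks* **1**, 117–124.

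Ehrhart, E. 1955. Une généralisation du théorème de Minkowski. *C. R. Acad. Sci. Paris* **240**, 483–485.

Irie, K., Csordás, R., and Schmidhuber, J. 2023. Self-organising neural discrete representation learning à la Kohonen. arXiv:2302.07950.

Kohonen, T. 1990. The self-organizing map. *Proc. IEEE* **78**(9), 1464–1480.

Li, S., and Hu, J. 2026. Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777.

Linde, Y., Buzo, A., and Gray, R. M. 1980. An algorithm for vector quantizer design. *IEEE Trans. Commun.* **28**, 84–95.

Lu, H., Koyun, O. C., Guo, Y., Zhu, Z., Alili, A., and Gurcan, M. N. 2026. Beyond stationarity: Rethinking codebook collapse in vector quantization. arXiv:2602.18896.

Pagès, G. 1998. A space quantization method for numerical integration. *J. Comput. Appl. Math.* **89**, 1–38.

Pemantle, R. 1990. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* **18**, 698–712.

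Rougier, N. P., and Detorakis, G. I. 2020. Randomized self organizing map. arXiv:2011.09534.

Rumelhart, D. E., and Zipser, D. 1985. Feature discovery by competitive learning. *Cognitive Sci.* **9**, 75–112.

Tang, C., and Monteleoni, C. 2017. Convergence rate of stochastic *k*-means. *Proc. 20th Int. Conf. Artificial Intelligence and Statistics*.

Yin, H., and Allinson, N. M. 1995. On the distribution and convergence of feature space in self-organizing maps. *Neural Comp.* **7**, 1178–1187.
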